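\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf A Short Convergence Proof for Distributed Inference\\ with Uncertain Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a network of agents that test finitely many hypotheses using likelihood models learned from training data. Hare, Uribe, Kaplan, and Jadbabaie showed that, for regular and possibly misspecified parametric families, every belief converges to the geometric average of the agents' limiting uncertain likelihood ratios. They also showed that infinite training data single out the true hypothesis. We give a short, self-contained proof of both results. Each uncertain likelihood ratio is an integral of one kernel, which the law of large numbers shows to be an approximate identity. One deterministic inequality then passes from a single agent to the network in both regimes. The Bernstein--von Mises theorem and the asymptotics of predictive distributions are not needed, and the first result is obtained almost surely rather than in probability.
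\end{abstract}

\section{Introduction}

In non-Bayesian social learning, agents try to identify an unknown state of the world from private observations and from the beliefs their neighbors report~\cite{JMST}. A standard rule takes a geometric average of those beliefs and multiplies it by the likelihood of the newest observation. When the likelihoods are known, this rule rejects false hypotheses at an exponential rate~\cite{NOU,LJS}.

When the likelihoods must be learned from a finite amount of \emph{prior evidence}, they can be replaced by ratios of predictive distributions, called \emph{uncertain models}. These were analyzed for multinomial data on fixed~\cite{HTSP} and time-varying~\cite{UHKJ} graphs, and for Gaussian data~\cite{HGauss}. Those works derive almost sure limits from explicit formulas for the posterior. Hare, Uribe, Kaplan, and Jadbabaie~\cite{HUKJ} then treated general parametric families. Their Theorem~IV.1 identifies the limit of the beliefs for finite evidence, and their Theorem~IV.2 shows that agents with infinite evidence learn the true state.

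The proof in~\cite{HUKJ} is the only one we know at this level of generality. It starts from the Bernstein--von Mises theorem~\cite{Walker,KV}. Separate lemmas give the limit, the expected logarithm, and the finiteness of the one-step likelihood update, and a mixing bound and a convolution lemma are imported. For infinite evidence, the time axis is cut into three ranges, and the middle range is expanded into four terms.

In this work, we remove most of these steps by means of three observations.
\begin{enumerate}
\item The shape of the posterior is irrelevant. It suffices that the ratio of posterior to prior density vanishes away from the best-fitting parameter, which follows from the strong law of large numbers.
\item This gives convergence along almost every sample path. The log-updates are then the increments of a convergent sequence, so they tend to zero without any further analysis.
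\item With infinite evidence, the log-updates need no limit at all. A crude bound keeps the disagreement between agents bounded in probability, while their average log-belief drifts to $+\infty$ or $-\infty$.
\end{enumerate}

The tools are classical. The covering argument is Wald's~\cite{Wald}, and posterior concentration under misspecification goes back to Berk~\cite{Berk}. The quadratic bound on the log-likelihood is standard~\cite{vdV}. In logarithmic form, the learning rule is dynamic average consensus~\cite{ZM}. Our network inequality appears, with other constants, in the finite-evidence proofs of~\cite{UHKJ,HUKJ}, and we derive it by the usual variance argument for averaging~\cite{NOOT}. Our contribution is to show that these tools alone prove both theorems.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:models} treats a single agent. Section~\ref{sec:network} states the two theorems, and Section~\ref{sec:con} concludes. Appendices~\ref{app:finite} and~\ref{app:certain} prove the theorems. Appendix~\ref{app:reg} matches our hypotheses with those of~\cite{HUKJ}.

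\textbf{Notation:} Superscripts $i,j$ label agents and are omitted when only one agent is involved. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Integrals are over the parameter set unless indicated otherwise. We write a.s.\ for almost surely and $O_P(1)$ for a sequence that is bounded in probability.

\section{Problem Formulation}\label{sec:problem}

\subsection{Agents, Hypotheses, and the Network}

There are $m$ agents and a finite set $\Theta$ of hypotheses, of which $\theta^*$ is true. For each $\theta$, agent $i$ holds prior evidence $\mathbf r^i_\theta$, an i.i.d.\ sample from a distribution $Q^i_\theta$. Independently of the evidence, it receives i.i.d.\ observations $\omega^i_1,\omega^i_2,\dots$ from $Q^i_{\theta^*}$.

The agent models its data by densities $P^i(\cdot|\phi)$, where $\phi$ ranges over a subset $\Phi^i$ of a Euclidean space and has prior density $f^i_0$. This family need not contain $Q^i_\theta$. We write $\phi^i_\theta$ for the parameter that minimizes the Kullback--Leibler divergence $D_{KL}(Q^i_\theta\|P^i(\cdot|\phi))$.

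\begin{assumption}\label{as:id}
For each $\theta\ne\theta^*$, some agent $i$ has $\phi^i_\theta\ne\phi^i_{\theta^*}$.
\end{assumption}

\begin{assumption}\label{as:graph}
The weight matrix $\mathbf A=(a_{ij})$ is doubly stochastic with positive diagonal, and the graph of its positive entries is connected.
\end{assumption}

These restate Assumptions~1 and~2 of~\cite{HUKJ}. The matrix need not be symmetric.

\subsection{Regularity of the Likelihood Models}

Regularity is imposed in~\cite{HUKJ} through a partial list of conditions and a reference to~\cite{Walker,KV} for the rest. We write out the part that we use, in the form given by Walker~\cite{Walker} but allowing misspecification. Appendix~\ref{app:reg} also covers the alternative form in~\cite{KV}.

\begin{assumption}\label{as:reg}
For each agent and each $\theta$, put
\[
\lambda(\omega,\phi)=\log\frac{P(\omega|\phi)}{P(\omega|\phi_\theta)}
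\]
and take expectations under $Q_\theta$.
\begin{enumerate}[label=(\alph*)]
\item The set $\Phi$ is compact, $\phi_\theta$ is an interior point, and $f_0$ is continuous and positive at $\phi_\theta$. The minimizer is unique, i.e., $\E\lambda(\omega,\phi)<0$ for $\phi\ne\phi_\theta$.
\item For every $\omega$, the function $P(\omega|\cdot)$ is continuous on $\Phi$ and positive at $\phi_\theta$. There are an integrable $H(\omega)$ and a ball $U\subset\Phi$ centered at $\phi_\theta$ such that $\lambda\le H$ on $\Phi$ and $|\lambda|\le H$ on $U$.
\item The function $\lambda(\omega,\cdot)$ is twice differentiable on $U$. Its gradient $s(\omega)$ and Hessian $-V(\omega)$ at $\phi_\theta$ are such that $\E\|s\|^2<\infty$ and $\E V$ is finite and positive definite. Within distance $\delta$ of $\phi_\theta$, the Hessian differs from $-V(\omega)$ by at most $M_\delta(\omega)$ in norm, where $\E M_\delta\to0$ as $\delta\to0$.
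\end{enumerate}
\end{assumption}

Part~(c) is needed only to show that the belief in $\theta^*$ diverges when the evidence is infinite.

\section{General Uncertain Models}\label{sec:models}

This section concerns one agent. We write $\phi^*=\phi_{\theta^*}$ and use the notation of Assumption~\ref{as:reg} with $\theta=\theta^*$. The letter $B$ always denotes an open ball centered at $\phi^*$ and contained in $U$.

\subsection{The Uncertain Likelihood Ratio}

Let $f(\phi|\mathbf r_\theta)\propto P(\mathbf r_\theta|\phi)f_0(\phi)$ be the posterior density given the evidence. The \emph{uncertain likelihood ratio} of~\cite{HUKJ} is
\begin{equation}\label{eq:ulr}
\Lambda_\theta(t)=\frac{\int P(\omega_{1:t}|\phi)f(\phi|\mathbf r_\theta)\,d\phi}{\int P(\omega_{1:t}|\phi)f_0(\phi)\,d\phi},
\end{equation}
with $\Lambda_\theta(0)=1$. Both integrals are finite and positive by Assumption~\ref{as:reg}(a),(b). The \emph{uncertain likelihood update} is $\ell_\theta(t)=\Lambda_\theta(t)/\Lambda_\theta(t-1)$.

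Define
\[
L_t(\phi)=\exp\sum_{\tau=1}^t\lambda(\omega_\tau,\phi),\qquad
R_t(\phi)=\frac{L_t(\phi)}{\int L_tf_0}.
\]
Then $R_tf_0$ is the posterior density given the observations alone, and we write $\pi_t(B)=\int_BR_tf_0$. In terms of the kernel $R_t$,
\begin{equation}\label{eq:kernel}
\int R_tf_0=1,\qquad \Lambda_\theta(t)=\int R_t(\phi)f(\phi|\mathbf r_\theta)\,d\phi .
\end{equation}

\subsection{Asymptotic Properties of the Kernel}

\begin{lemma}\label{lem:kernel}
Let Assumption~\ref{as:reg}(a),(b) hold.
\begin{enumerate}[label=(\alph*)]
\item For each nonempty $N\subset\Phi$, a.s.,
\[
\limsup_{t\to\infty}\frac1t\log\sup_NR_t\le\E\sup_N\lambda(\omega,\cdot).
\]
\item Almost surely, $\int R_th\to h(\phi^*)/f_0(\phi^*)$ for every integrable $h$ that is continuous at $\phi^*$. In particular, $\pi_t(B)\to1$ for every $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\int L_tf_0\ge\pi_0(B)\inf_BL_t$,
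\[
\sup_NR_t\le\frac1{\pi_0(B)}\exp\sum_{\tau=1}^t\Big(\sup_N\lambda(\omega_\tau,\cdot)-\inf_B\lambda(\omega_\tau,\cdot)\Big).
\]
The summands are measurable by continuity, i.i.d., and at most $2H(\omega_\tau)$. Apply the strong law, allowing the mean $-\infty$. Then shrink $B$ along a sequence, so that $\E\inf_B\lambda\to0$ by dominated convergence.

(b) By monotone convergence, each $\phi\ne\phi^*$ has a neighborhood $N$ with $\E\sup_N\lambda<0$. By~(a), $R_t\to0$ uniformly on $N$ a.s. Finitely many such neighborhoods cover the compact set $\Phi\setminus B$. Using countably many radii, we find that a.s., for every $B$ and every integrable $g$,
\begin{equation}\label{eq:tail}
\int_{\Phi\setminus B}R_t|g|\to0 .
\end{equation}
Put $\kappa=h(\phi^*)/f_0(\phi^*)$ and $g=h-\kappa f_0$. Given $\epsilon>0$, choose $B$ on which $|g|\le\epsilon f_0$. Since $\int R_tf_0=1$,
\[
\Big|\int R_th-\kappa\Big|\le\epsilon+\int_{\Phi\setminus B}R_t|g|,
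\]
and the limit follows from~\eqref{eq:tail}. For the last claim, take $h=f_0$ on $B$ and $h=0$ elsewhere.
\end{proof}

Lemma~\ref{lem:kernel} is all the probability needed for finite evidence. For infinite evidence, we also need the value of the kernel at $\phi^*$.

\begin{lemma}\label{lem:peak}
Let Assumption~\ref{as:reg} hold, and put $z_t=\log R_t(\phi^*)$.
\begin{enumerate}[label=(\alph*)]
\item There is an a.s.\ finite random variable $C$ such that $|z_t-z_{t-1}|\le C+H(\omega_t)$ for all $t\ge1$.
\item $z_t\to\infty$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $R_t=e^{z_t}L_t$, every $B$ satisfies
\begin{equation}\label{eq:peak}
z_t=\log\pi_t(B)-\log\int_BL_tf_0 .
\end{equation}

(a) Fix $B$. The first term in~\eqref{eq:peak} tends to zero a.s., so its increments are bounded by some finite $C$. The second term changes by at most $H(\omega_t)$ at time $t$, because $|\log(L_t/L_{t-1})|\le H(\omega_t)$ on $B$.

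(b) Taylor's formula gives
\[
0\ge\E\lambda(\omega,\phi^*+v)=(\E s)'v+O(\|v\|^2),
\]
so $\E s=0$. Thus $S_t=\sum_{\tau\le t}s(\omega_\tau)$ has $\E\|S_t\|^2=t\,\E\|s\|^2$. Fix small $\delta,c>0$ with $\E[V-M_\delta\mathbf I]\succ2c\mathbf I$. By Taylor's formula and the strong law for $V-M_\delta\mathbf I$, a.s.\ for all large $t$ and all $\|v\|\le\delta$,
\[
\log L_t(\phi^*+v)\le S_t'v-ct\|v\|^2\le\frac{\|S_t\|^2}{4ct}.
\]
The right-hand side has constant mean. Hence
\begin{equation}\label{eq:W}
W_t:=\sup_{\|v\|\le\delta}\log L_t(\phi^*+v)=O_P(1).
\end{equation}
For $B$ of radius at most $\delta$, equation~\eqref{eq:peak} yields
\[
z_t\ge\log\pi_t(B)-W_t+\log\frac1{\pi_0(B)}.
\]
The first term tends to zero. The second is $O_P(1)$ and does not depend on $B$. The third is a constant that can be made arbitrarily large by shrinking $B$.
\end{proof}

\section{Non-Bayesian Social Learning with Uncertain Models}\label{sec:network}

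We now return to the network. Starting from $\mu^i_0(\theta)=1$, the agents follow the rule
\begin{equation}\label{eq:rule}
\mu^i_t(\theta)=\ell^i_\theta(t)\prod_{j=1}^m\mu^j_{t-1}(\theta)^{a_{ij}} .
\end{equation}

\begin{theorem}\label{th:finite}
Let Assumptions~\ref{as:graph} and~\ref{as:reg}(a),(b) hold, and let all prior evidence be finite. Then, for every $i$ and $\theta$, almost surely,
\[
\lim_{t\to\infty}\mu^i_t(\theta)=\Big(\prod_{j=1}^m\widetilde\Lambda^j_\theta\Big)^{1/m},\qquad
\widetilde\Lambda^j_\theta=\frac{f^j(\phi^j_{\theta^*}|\mathbf r^j_\theta)}{f^j_0(\phi^j_{\theta^*})}.
\]
\end{theorem}

This is~\cite[Theorem~IV.1]{HUKJ}, with almost sure convergence in place of convergence in probability.

The second result is~\cite[Theorem~IV.2]{HUKJ}. It concerns \emph{certain} agents. As in the proof given there, this means that all evidence sizes $|\mathbf r^j_\theta|$ tend to infinity before $t$ does.

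\begin{theorem}\label{th:certain}
Let Assumptions~\ref{as:id}--\ref{as:reg} hold. For fixed $t$, the belief $\mu^i_t(\theta)$ has an a.s.\ limit $\bar\mu^i_t(\theta)$ as all $|\mathbf r^j_\theta|\to\infty$. For every $i$, in probability,
\[
\lim_{t\to\infty}\bar\mu^i_t(\theta)=
\begin{cases}\infty,&\theta=\theta^*,\\ 0,&\theta\ne\theta^*.\end{cases}
\]
\end{theorem}

The iterated limit cannot be replaced by an unrestricted joint limit. Suppose that $Q^1_\theta=Q^1_{\theta^*}$ for some $\theta\ne\theta^*$. Lemma~\ref{lem:peak}(b), applied to the sample $\mathbf r^1_\theta$, shows that $\widetilde\Lambda^1_\theta$ diverges as this sample grows. If it grows fast enough relative to the other agents' samples, the limit in Theorem~\ref{th:finite} diverges although $\theta$ is false.

\section{Conclusion and Future Work}\label{sec:con}

Both convergence theorems of~\cite{HUKJ} follow from the behavior of the kernel $R_t$ and one consensus inequality. With finite evidence, the disagreement between agents vanishes. With infinite evidence, it stays bounded in probability while the average log-belief diverges. The proofs do not use conjugacy of the priors or independence between agents.

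Like the theorems in~\cite{HUKJ}, ours assume a compact parameter set. We use compactness only to make the integrals in~\eqref{eq:ulr} finite and to prove~\eqref{eq:tail}. Checking these two facts for unbounded parameter sets is a natural next step.

\appendices

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

The network enters both proofs only through the following deterministic bound.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:graph}, there is $\rho\in(0,1)$ such that, whenever $\mathbf y_0=\mathbf 0$ and $\mathbf y_t=\mathbf A\mathbf y_{t-1}+\mathbf u_t$,
\begin{equation}\label{eq:net}
\Big|y^i_t-\frac1m\sum_{j=1}^m\sum_{\tau=1}^tu^j_\tau\Big|\le\sum_{k=0}^{t-1}\rho^k\|\mathbf u_{t-k}\| .
\end{equation}
\end{lemma}

\begin{proof}
Double stochasticity gives
\[
\|\mathbf v\|^2-\|\mathbf A\mathbf v\|^2=\sum_{i,j}a_{ij}\big(v^j-(\mathbf A\mathbf v)^i\big)^2 .
\]
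Since $a_{ii}>0$, the sum vanishes only if $v^i=v^j$ along every edge, that is, only if $\mathbf v$ is constant. By compactness of the unit sphere, there is $\rho\in(0,1)$ with $\|\mathbf A\mathbf v\|\le\rho\|\mathbf v\|$ for all $\mathbf v\perp\mathbf 1$.

Because $\mathbf A$ preserves averages, the average entry $\bar y_t$ of $\mathbf y_t$ is the term subtracted in~\eqref{eq:net}. The vector $\mathbf e_t=\mathbf y_t-\bar y_t\mathbf 1$ equals $\mathbf A\mathbf e_{t-1}$ plus the projection of $\mathbf u_t$ onto $\mathbf 1^\perp$. Thus $\|\mathbf e_t\|\le\rho\|\mathbf e_{t-1}\|+\|\mathbf u_t\|$, and iteration gives~\eqref{eq:net}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
By~\eqref{eq:kernel} and Lemma~\ref{lem:kernel}(b) with $h=f^j(\cdot|\mathbf r^j_\theta)$, we have $\Lambda^j_\theta(t)\to\widetilde\Lambda^j_\theta\in(0,\infty)$ a.s. Hence $u^j_t=\log\ell^j_\theta(t)$, the increment of the convergent sequence $\log\Lambda^j_\theta(t)$, tends to zero a.s. Taking logarithms in~\eqref{eq:rule} and applying Lemma~\ref{lem:net},
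\[
\Big|\log\mu^i_t(\theta)-\frac1m\sum_{j=1}^m\log\Lambda^j_\theta(t)\Big|\le\sum_{k=0}^{t-1}\rho^k\|\mathbf u_{t-k}\| .
\]
The right-hand side tends to zero a.s.\ by dominated convergence in $k$.
\end{proof}

\section{Proof of Theorem~\ref{th:certain}}\label{app:certain}

\begin{proof}
Fix $t$ and the observations. Apply Lemma~\ref{lem:kernel}(b) to the sample $\mathbf r_\theta$, whose best-fitting parameter is $\phi_\theta$, with $h=R_tf_0$. By~\eqref{eq:kernel}, as $|\mathbf r_\theta|\to\infty$,
\[
\Lambda_\theta(t)\to R_t(\phi_\theta)=e^{z_t}L_t(\phi_\theta)>0\quad\text{a.s.}
\]
Each belief is a continuous function of finitely many such ratios. So $\bar\mu^i_t(\theta)$ exists, and its logarithm obeys the recursion of Lemma~\ref{lem:net} with inputs
\[
u^j_t=\lambda^j(\omega^j_t,\phi^j_\theta)+z^j_t-z^j_{t-1},\qquad z^j_0=0.
\]
Here $\lambda^j$ is taken relative to $\phi^j_{\theta^*}$, as in Section~\ref{sec:models}.

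To allow for infinite divergences, replace the first term by the integrable variable $\xi^j_t=\max\{\lambda^j(\omega^j_t,\phi^j_\theta),-n\}$. Choose $n>0$ so large that $\E\xi^j_1<0$ whenever $\phi^j_\theta\ne\phi^j_{\theta^*}$. For all other agents, $\xi^j_t=0$. Since $\mathbf A$ is nonnegative, the resulting outputs satisfy $y^i_t\ge\log\bar\mu^i_t(\theta)$, with equality if $\theta=\theta^*$.

By Lemma~\ref{lem:peak}(a), the modified inputs are at most $C^j+H^j(\omega^j_t)+|\xi^j_t|$ in absolute value. The right-hand side of~\eqref{eq:net} is therefore at most $\sum_jC^j/(1-\rho)$ plus a nonnegative variable whose mean is bounded in $t$. Hence
\begin{equation}\label{eq:final}
y^i_t=\frac1m\sum_{j=1}^m\Big(z^j_t+\sum_{\tau=1}^t\xi^j_\tau\Big)+O_P(1).
\end{equation}

If $\theta=\theta^*$, all $\xi^j_\tau$ vanish, and $y^i_t\to\infty$ in probability by Lemma~\ref{lem:peak}(b).

If $\theta\ne\theta^*$, then $\sum_j\E\xi^j_1<0$ by Assumption~\ref{as:id}. Lemma~\ref{lem:kernel}(a) with $N=\{\phi^j_{\theta^*}\}$ gives $\limsup z^j_t/t\le0$ a.s. By the strong law, the average in~\eqref{eq:final} tends to $-\infty$ a.s., so $y^i_t\to-\infty$ in probability.
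\end{proof}

\section{Regularity Conditions}\label{app:reg}

The proofs above are complete under Assumption~\ref{as:reg}. This appendix relates that assumption to the two sets of conditions invoked in~\cite[Assumption~6]{HUKJ}.

\subsection{The Conditions of Walker}

Compactness, uniqueness of the minimizer, the conditions on the prior, twice differentiability near $\phi_\theta$, and positive finite information are listed in~\cite[Appendix~C]{HUKJ}. Walker's conditions~\cite{Walker} add an interior true parameter, a common support, and the bound $M_\delta$ on second derivatives. They also require that, near each $\phi_1\in\Phi$, the difference $|\log P(\omega|\phi)-\log P(\omega|\phi_1)|$ have an integrable bound that vanishes as the neighborhood shrinks. This gives continuity. Since $\lambda(\omega,\phi_1)$ has an integrable positive part, a finite subcover of $\Phi$ then gives the function $H$.

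These bounds also hold, with or without misspecification, for the exponential families that give rise to conjugate priors. Suppose that $\lambda(\omega,\phi)=\eta(\phi)'T(\omega)-b(\phi)$, with $\eta$ and $b$ of class $C^2$ and $\E\|T\|^2<\infty$. Then $H$ and $M_\delta$ can be taken to be multiples of $1+\|T\|$. For the multinomial family on the closed simplex, with $\phi_\theta$ interior, they can be taken constant in $\omega$.

\subsection{The Conditions of Kleijn and van der Vaart}

For a compact parameter set, the conditions of~\cite[Lemma~2.1, Theorems~3.1 and~3.2]{KV} supply the following in place of the continuity, domination, and derivative bounds in Assumption~\ref{as:reg}(b),(c). We state them for $\theta^*$ and read $0/0$ as $0$.
\begin{enumerate}[label=(K\arabic*)]
\item On $U$, the function $\lambda(\omega,\cdot)$ has a square-integrable Lipschitz constant, and $\E\lambda(\omega,\phi)\le-c\|\phi-\phi^*\|^2$ for some $c>0$.
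\item For each $\phi_1$, we have $\E e^{\lambda(\omega,\phi_1)}<\infty$, and for all $\alpha<1$ close to $1$ the map $\phi\mapsto\E[L_1(\phi)/L_1(\phi_1)^\alpha]$ is continuous at $\phi_1$.
\end{enumerate}
Both theorems hold under these conditions as well. Condition~(K1) gives continuity and the bound $H$ on $U$, and hence Lemma~\ref{lem:kernel}(a) for $N=\{\phi^*\}$. Only~\eqref{eq:tail} and~\eqref{eq:W} remain to be checked.

For~\eqref{eq:tail}, it suffices to treat a fixed $g$, since every $g$ that we use is independent of the sample to which the lemma is applied. Let $\phi_1\ne\phi^*$. Because $\E\lambda(\omega,\phi_1)<0$, we have $\E L_1(\phi_1)^{1-\alpha}<1$ for $\alpha<1$ close to $1$. The map in~(K2) is then at most some $\gamma<1$ on a neighborhood $N$ of $\phi_1$, and Fubini's theorem gives
\[
\E\int_N\frac{L_t}{L_t(\phi_1)^\alpha}\,|g|\le\gamma^t\int|g| .
\]
These bounds are summable, so the integral on the left tends to zero a.s. Moreover, $L_t(\phi_1)^\alpha$ decays exponentially by the strong law, while $e^{z_t}\le e^{o(t)}$. Thus $\int_NR_t|g|\to0$ a.s., and a finite cover gives~\eqref{eq:tail}.

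For~\eqref{eq:W}, we use the maximal inequality for finite-dimensional classes with a square-integrable Lipschitz constant~\cite[Example~19.7 and Corollary~19.35]{vdV}. It gives a constant $K$ such that $\E\sup_B|\log L_t-\E\log L_t|\le Kr\sqrt t$ for every ball $B$ of radius $r$. Apply Markov's inequality on each shell $2^k-1\le\sqrt t\,\|v\|<2^{k+1}$. By~(K1), for $x>0$,
\[
\Prob(W_t>x)\le\sum_{k\ge0}\frac{2^{k+1}K}{x+c(2^k-1)^2}.
\]
The sum does not depend on $t$ and tends to zero as $x\to\infty$, which proves~\eqref{eq:W}.

\end{document}
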